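# When Is Heteroskedasticity Harmless?

Claude

*Autonomous unpublished manuscript*

## A Finite-Sample Classification of Contrasts

**Abstract.** The relevance ratio $R(a)$ of Hounyo (2026) records whether heteroskedasticity moves the variance of an estimated contrast away from its pooled benchmark. We ask for which contrasts heteroskedasticity can never make the classical test over-reject. In the Gaussian linear model, we show that these are exactly the contrasts whose $t$-statistic is a one-sample $t$-statistic computed from estimates on disjoint subsamples. This is a converse to the Bakirov–Székely theorem, and it holds at every sample size. In ordinary regressions, some arbitrarily mild variance pattern with $R(a)=1$ causes over-rejection at every level. For two or more restrictions, no design is safe even asymptotically: at any fixed level below $0.0416$, the size of the $F$-test exceeds that level by a fixed margin once the residual degrees of freedom are large. The same holds at levels up to $0.1$, provided the ratio of restrictions to residual degrees of freedom stays away from one.

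## 1. Introduction

Consider a researcher who analyzes a matched-pairs experiment by regressing the outcome on pair dummies and treatment. She reports the treatment effect and the overall mean. Both contrasts give every observation the same information weight, so both have relevance ratio one under every variance pattern. Yet the classical 5% test of the treatment effect keeps its level under all heteroskedasticity, while the test of the mean can reject a true null about 30% of the time in large samples. No comparison of variances separates the two cases. This paper identifies what does.

**The main result.** The classical $t$-test of a contrast $a'\beta$ keeps its level under arbitrary heteroskedasticity, at a level up to $0.083$, if and only if its statistic can be written as
$$
T=\frac{\sqrt G\,\bar\theta}{\{(G-1)^{-1}\sum_{j=1}^G(\hat\theta_j-\bar\theta)^2\}^{1/2}}. \tag{1}
$$
Here $\hat\theta_1,\dots,\hat\theta_G$ are linear unbiased estimators of $a'\beta$ based on disjoint sets of observations, and $\bar\theta$ is their average. Sufficiency is due to Bakirov and Székely (2006). We prove necessity, assuming only that the test keeps one level, of any size, in a neighborhood of homoskedasticity. The argument covers every ratio of a linear unbiased estimator to a standard error built from orthonormal error contrasts orthogonal to it.

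**Joint hypotheses.** One might hope that a sufficiently balanced design protects the $F$-test in the same way. We show that it does not, apart from one range of dimensions and levels that we leave open. The distortion stays bounded away from zero as the residual degrees of freedom grow, uniformly over designs and over the number of restrictions.

**Why this matters even though $R(a)=1$ suffices to first order.** Group statistics of the form (1) are used because they come with a finite-sample guarantee. They can have far fewer degrees of freedom than the classical statistic, so it is natural to look for another exact Student statistic with the same guarantee. There is none. With $k$ regressors in general position, the guarantee limits such a statistic to $\lfloor n/k\rfloor-1$ degrees of freedom, against the classical $n-k$.

**Contributions and scope.** We show that heteroskedasticity with $R(a)=1$ can cause over-rejection (Theorem 1), classify the safe contrasts (Theorem 2), and prove a uniform size gap for joint hypotheses (Theorem 3). Regressors are fixed and errors are Gaussian. The negative results carry over to any larger class of error distributions.

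**Related literature.** One strand compares robust and pooled variances. Hounyo (2026) expresses their ratio through directional leverage, and Buja et al. (2019) study its population counterpart. These are statements about variances, whereas ours concern exact rejection probabilities.

A second strand studies Student's test under unequal variances. Scheffé (1943) constructs exact Student statistics for two samples. Hájek (1957) bounds the distribution of a $t$-ratio whose denominator is an independent weighted sum of squares, and our Lemma 2 is a strict form of one of his inequalities. Ibragimov and Müller (2010) build an inference method on the Bakirov–Székely theorem. Halkiewicz (2026) uses disjointly supported contrasts in exact sign-flip tests. These papers give constructions and sufficient conditions. We know of no earlier proof that the group structure is necessary.

A third strand treats general designs and joint hypotheses. Box (1954) calculates the effect of unequal variances in the one-way layout. Pötscher and Preinerstorfer (2025) give conditions under which *some* critical value controls size, while we ask when the textbook value does. Anatolyev and Sølvsten (2023) correct the $F$-test for heteroskedasticity with many restrictions. Xia et al. (2026) prove robustness of the $F$-test for suitable random designs independent of the errors. We condition on the design and let the variances depend on it.

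Section 2 sets out the framework. Sections 3–5 treat single contrasts, Section 6 joint hypotheses, and Section 7 dependence. Sections 8 and 9 give guidance and conclude. Longer proofs are in the Appendix.

## 2. A Perturbation Principle

Let
$$
y=X\beta+u,\qquad u\sim N(0,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),
$$
where all $\sigma_i^2>0$ and $X$ is $n\times k$ of rank $k<n$, with rows $x_i'$. Put $h_i=x_i'(X'X)^{-1}x_i$. For $a\ne0$, the information weights and relevance ratio of Hounyo (2026) are
$$
w_i(a)=\frac{\{a'(X'X)^{-1}x_i\}^2}{a'(X'X)^{-1}a},\qquad
R(a)=\frac{\sum_iw_i(a)\sigma_i^2}{n^{-1}\sum_i\sigma_i^2}.
$$

An *$F$ statistic* is one that, under the null, equals
$$
F=\frac{u'Hu/r}{u'Mu/m},
$$
where $H$ and $M$ are orthogonal projections of ranks $r,m\ge1$ with $HM=0$. The classical statistic for $r$ linear restrictions has this form with $m=n-k$.

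Let $f$ be the upper $\alpha$ quantile of $F_{r,m}$. The *size* is $\sup_\Sigma\Pr(F>f)$. The statistic is *conservative* at level $\alpha$ if its size is $\alpha$. It is *locally conservative* if $\Pr(F>f)\le\alpha$ for all diagonal $\Sigma$ near $I$. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Lemma 1 (Perturbation of the rejection probability).** *Let $D$ be symmetric, let $\psi(\varepsilon)=\Pr(F>f)$ under $u\sim N(0,I+\varepsilon D)$, and put $e=rm(f-1)/(rf+m)$. For a constant $C=C(r,m,\alpha)>0$,*
$$
\psi'(0)=C\left\{\frac{\operatorname{tr}HD}{r}-\frac{\operatorname{tr}MD}{m}\right\}. \tag{2}
$$
*If $\operatorname{tr}HD=\operatorname{tr}MD=0$, then*
$$
\psi''(0)=C\left\{\frac{e-2}{r(r+2)}\|HDH\|^2+\frac{e+2}{m(m+2)}\|MDM\|^2-\frac{2e}{rm}\|HDM\|^2\right\}. \tag{3}
$$

The proof is in Appendix A.1. By (2), a locally conservative statistic satisfies the balance condition
$$
H_{ii}/r=M_{ii}/m\qquad\text{for all }i. \tag{4}
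$$
For the classical $t$-test this reads $w_i(a)=(1-h_i)/(n-k)$. It is the leverage-corrected version of requiring $R(a)=1$ for every $\Sigma$.

## 3. Over-Rejection at Relevance Ratio One

A *Student statistic* for $H_0:a'\beta=0$, with $m\ge1$ degrees of freedom, is
$$
T=\frac{v'y}{(y'My/m)^{1/2}}.
$$
Here $v$ is a unit vector with $X'v=\lambda a$ for some $\lambda>0$, and $M$ is an orthogonal projection of rank $m$ with $MX=0$ and $Mv=0$. Tests are two-sided, so $T^2$ is an $F$ statistic with $H=vv'$. Write
$$
P=vv'+M,
$$
a projection of rank $m+1$. The classical statistic has $v\propto X(X'X)^{-1}a$ and $M=I-X(X'X)^{-1}X'$. For it, $v_i^2=w_i(a)$ and $P_{ii}=1-h_i+w_i(a)$.

**Lemma 2 (Perturbing only the denominator).** *Let $D$ be diagonal with $PDv=0$, $PDP\ne0$ and $\operatorname{tr}MD\le0$. If $\varepsilon>0$ and $\Sigma=I+\varepsilon D$ is positive definite, then under the null*
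$$
\Pr(|T|>t)>\Pr(|t_m|>t)\qquad\text{for every }t>0.
$$

*Proof.* Since $v'\Sigma v=1$ and $M\Sigma v=0$, the numerator is standard normal and independent of $Mu$. Also $MDM=PDP\ne0$. Hence the eigenvalues $\mu_1,\dots,\mu_m$ of $M\Sigma M$ on the range of $M$ have mean at most one and are not all one. Craig's (1991) formula for a standard normal $Z$,
$$
\Pr(|Z|>x)=\frac2\pi\int_0^{\pi/2}\exp\left(-\frac{x^2}{2\sin^2\vartheta}\right)d\vartheta,\qquad x\ge0,
$$
gives
$$
\Pr(|T|>t)=\frac2\pi\int_0^{\pi/2}\prod_{j=1}^m\left(1+\frac{t^2\mu_j}{m\sin^2\vartheta}\right)^{-1/2}d\vartheta .
$$
By the arithmetic–geometric mean inequality, the integrand strictly exceeds its value at $\mu_1=\dots=\mu_m=1$. ∎

**Theorem 1 (Over-rejection at $R(a)=1$).** *Suppose $k\ge3$ and $h_i-w_i(a)<1/2$ for all $i$. Arbitrarily close to $I$ there is a diagonal $\Sigma$ under which*

1. *$R(a)=1$;*
2. *OLS is the best linear unbiased estimator of $a'\beta$;*
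3. *the classical $t$-test over-rejects at every level $\alpha\in(0,1)$.*

*Proof.* The equations $PDv=0$ and $\operatorname{tr}D=0$ impose at most $n-k+2<n$ linear conditions on $D=\operatorname{diag}(d)$. Take a nonzero solution, with its sign chosen so that $\operatorname{tr}MD\le0$.

The diagonal entries of $PDP$ are $\sum_jP_{ij}^2d_j$. Because $P_{ii}>1/2$,
$$
P_{ii}^2>P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}^2 .
$$
Thus the matrix $(P_{ij}^2)$ is strictly diagonally dominant, and $PDP\ne0$.

Set $\Sigma=I+\varepsilon D$ for small $\varepsilon>0$. Lemma 2 gives the third claim. The first follows from $v'\Sigma v=1=\operatorname{tr}\Sigma/n$. The second holds because $M\Sigma v=0$ makes $v'y$ uncorrelated with every linear unbiased estimator of zero. ∎

If some $w_i(a)<1/n$, a further small increase in $\sigma_i^2$ gives $R(a)<1$ and preserves over-rejection at any given level. So $R(a)<1$ does not guarantee an exactly conservative test either.

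## 4. The Classification of Contrasts

Call $T$ a *group statistic* if it has the form (1) with $\hat\theta_j=c_j'y$, where $X'c_j=a$ and the vectors $c_j$ have disjoint supports and equal norms.

We use the following result of Bakirov and Székely (2006); see also Ibragimov and Müller (2010, Theorem 1). For $G\ge2$ independent centered normal variables with arbitrary positive variances, the two-sided one-sample $t$-test at level $\alpha\le0.083$ rejects with probability at most $\alpha$.

**Theorem 2 (Classification).** *For a Student statistic with $m$ degrees of freedom, the following are equivalent.*

*(i) It is conservative at every level $\alpha\le0.083$.*

*(ii) It is locally conservative at some level $\alpha\in(0,1)$.*

*(iii) $v_i^2=M_{ii}/m$ for all $i$, and any two columns of $P$ are parallel or orthogonal.*

*(iv) It is a group statistic with $G=m+1$ groups.*

*Proof.* The cited result gives (iv)⇒(i), and (i)⇒(ii) is immediate. Put $G=m+1$ and let $p_1,\dots,p_n$ be the columns of $P$.

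*(ii)⇒(iii).* The first condition is (4). For the second, consider
$$
\mathcal V=\{PDP:D\text{ diagonal}\}=\operatorname{span}\{p_1p_1',\dots,p_np_n'\}.
$$
The map $E\mapsto Ev$ from $\mathcal V$ to the range of $P$ is injective. Otherwise Lemma 2, applied to some $D$ or to $-D$, would contradict (ii). Therefore $\dim\mathcal V\le G$.

Relabel so that $p_1,\dots,p_G$ is a basis of the range of $P$. The rank of $\sum_{j\le G}\gamma_jp_jp_j'$ is the number of nonzero $\gamma_j$. In particular, these $G$ rank-one matrices are linearly independent, so they span $\mathcal V$. Each $p_ip_i'$ has rank at most one. Hence every column of $P$ is a multiple of one of $p_1,\dots,p_G$.

The matrix $P$ itself lies in $\mathcal V$ and has rank $G$, so $P=\sum_{j\le G}\gamma_jp_jp_j'$ with every $\gamma_j\ne0$. For $l\le G$,
$$
p_l=Pp_l=\sum_{j\le G}\gamma_j(p_j'p_l)p_j .
$$
Linear independence gives $p_j'p_l=0$ for $j\ne l$.

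*(iii)⇒(iv).* The nonzero columns of $P$ lie on $G$ orthogonal lines. Choose unit vectors $b_1,\dots,b_G$ on these lines with $b_j'v\ge0$, so that $P=\sum_jb_jb_j'$. The $i$th coordinate of $b_j$ is $b_{ji}=b_j'p_i$, which is nonzero for at most one $j$. The supports are therefore disjoint.

For $i$ in the support of $b_j$, we have $P_{ii}=b_{ji}^2$ and $v_i=(b_j'v)b_{ji}$. The first condition in (iii) says that $P_{ii}=Gv_i^2$, so $b_j'v=G^{-1/2}$. Consequently
$$
X'b_j=X'Pb_j=\lambda G^{-1/2}a .
$$
Set $c_j=\lambda^{-1}G^{1/2}b_j$. The identities $v'y=G^{-1/2}\sum_jb_j'y$ and $y'My=\sum_j(b_j'y)^2-(v'y)^2$ now give (1). ∎

Weighted least squares is covered as well, since dividing each observation by a fixed working standard deviation leaves the class of variance patterns unchanged.

**Corollary 1 (Degrees of freedom).** *If $a$ is not in the span of any $k-1$ rows of $X$, a locally conservative Student statistic has at most $\lfloor n/k\rfloor-1$ degrees of freedom.*

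*Proof.* The equation $X'c_j=a$ forces each of the $m+1$ disjoint supports to contain at least $k$ observations. ∎

**Corollary 2 (When robustness is free).** *Let $\alpha\le0.083$. The classical statistic is a group statistic if and only if some test has level $\alpha$ under all heteroskedasticity and is at least as powerful as the classical test at every homoskedastic alternative.*

*Proof.* For a group statistic, use the classical test itself. Conversely, let $\chi$ be such a test. It is unbiased in the homoskedastic model, where the classical test is uniformly most powerful unbiased (Lehmann and Romano, 2005). The two power functions therefore agree in that model.

By completeness, the conditional expectation of $\chi$ given $(\hat\beta,y'My)$ equals the classical rejection indicator. Since $0\le\chi\le1$, the tests agree almost everywhere. The classical test is thus conservative, and Theorem 2 applies. ∎

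## 5. Example: Matched Pairs

Let $y_{j\pm}=\mu_j\pm\tau+u_{j\pm}$ for $j=1,\dots,J$, with $J\ge2$. Then $n=2J$ and $m=J-1$. The contrast $\tau$ has $v_{j\pm}=\pm n^{-1/2}$, and the contrast $\bar\mu=J^{-1}\sum_j\mu_j$ has $v_{j\pm}=n^{-1/2}$. Both satisfy (4), and both have $R(a)=1$ for every $\Sigma$.

The statistic for $\tau$ is the group statistic with $\hat\theta_j=(y_{j+}-y_{j-})/2$. For $\bar\mu$, give the first pair unit variances and let all other variances tend to zero. Under the null,
$$
T\longrightarrow\frac{u_{1+}+u_{1-}}{|u_{1+}-u_{1-}|},
$$
which is standard Cauchy. As $J\to\infty$, the resulting rejection probability at the 5% level tends to $(2/\pi)\arctan(1/1.96)\approx0.30$. The two vectors $v$ differ only in their signs, which directional leverage discards.

## 6. Joint Hypotheses

We begin with an explicit finite-sample obstruction.

**Proposition 1 (Few restrictions).** *Let $r\ge2$ and let $e$ be as in Lemma 1. If $e>0$ and*
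$$
\frac2e+\frac{r(r+2)}m<1,
$$
*then no $F$ statistic with these degrees of freedom is locally conservative at level $\alpha$.*

*Proof.* See Appendix A.2. ∎

For $r=2$ and $\alpha=0.05$, we have $e=(m+2)(1-0.05^{2/m})-2$. This increases with $m$, and the condition holds for all $m\ge18$.

Proposition 1 says nothing when $m\le r(r+2)$, and it does not bound the excess from below. The next theorem addresses both points.

**Theorem 3 (Uniform size gap).** *Fix $\alpha\in(0,0.1]$ and $\delta>0$. There are $\eta>0$ and $m_0$, depending only on $(\alpha,\delta)$, such that every $F$ statistic with*
$$
r\ge2,\qquad m\ge m_0,\qquad |r/m-1|\ge\delta
$$
*has size at least $\alpha+\eta$. If $\alpha<\Phi(-\sqrt3)\approx0.0416$, the same holds with $\delta=0$.*

*Proof.* See Appendix A.3. ∎

The proof for growing $r$ shows that a design of nearly correct size would contain subsets of observations on which the statistic has the usual variance but a heavier upper tail. Concentrating the error variance on such a subset causes over-rejection. The argument uses compactness and gives no numerical values for $\eta$ or $m_0$.

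**Corollary 3 (All linear hypotheses).** *Fix $\alpha<\Phi(-\sqrt3)$. When $n-k$ exceeds a constant depending only on $\alpha$, the classical test of a linear hypothesis is conservative if and only if the hypothesis has one restriction and its $t$-statistic is a group statistic.*

*Proof.* Combine Theorems 2 and 3. ∎

**Remark 1 (Some lower bound on $m$ is needed).** Suppose $m=1$, $f\ge1$ and (4) holds. An example is a two-level factorial design with one interaction used as the error term.

Put $s=\operatorname{tr}M\Sigma=\operatorname{tr}H\Sigma/r$. The nonzero eigenvalues of $\Sigma^{1/2}(H/r-fM)\Sigma^{1/2}$ are $\lambda_1,\dots,\lambda_r>0$ and $-\mu$, with $0<\mu\le fs$. Thus $\sum_j\lambda_j=\mu-(f-1)s\le\mu/f$.

The $\chi_1^2$ distribution function $\Gamma$ is increasing and concave. For independent standard normal $Z_j$, Jensen's inequality conditional on $\sum_jZ_j^2$ gives
$$
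\Pr(F>f)=\mathbb E\,\Gamma\Big(\sum_j\lambda_jZ_j^2/\mu\Big)\le\mathbb E\,\Gamma\{\chi_r^2/(rf)\}=\alpha .
$$
So this test is conservative for every $r$.

## 7. General Covariance Structures

Let a graph on the observations specify which pairs of errors may be correlated. Allow every positive definite covariance matrix whose off-diagonal entries vanish outside its edges. This includes one-way clustering, multiway clustering and finite-range dependence.

**Corollary 4 (Dependence).** *Let $\alpha\le0.083$. A Student statistic keeps level $\alpha$ over this class if and only if it is a group statistic and no edge joins the supports of two different groups.*

*Proof.* If the condition holds, the group estimates are independent and the Bakirov–Székely theorem applies.

Conversely, the class contains all positive diagonal matrices, so Theorem 2 gives the group structure. Suppose an edge $\{i,l\}$ joins two supports. Then $P_{il}=0$ and $M_{il}=-v_iv_l\ne0$. Take $D_{il}=D_{li}=1$ and all other entries zero. By (2), $\psi'(0)=2C(1+1/m)v_iv_l\ne0$, so a small perturbation of one sign causes over-rejection. ∎

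## 8. Practical Guidance

**When $R(a)$ is close to one.** The pooled variance is accurate, but the test need not be exactly valid. The excess can be small under mild heteroskedasticity. Section 5 shows that it can also be large when the variance is concentrated.

**When an exact guarantee is wanted.** Condition (iii) of Theorem 2 can be checked from $X$ and $a$ before any outcome is observed. If it fails, the statistic or the critical value must change.

**When several restrictions are tested.** Balance does not protect the $F$-test, even if each restriction can safely be tested alone.

## 9. Conclusion

Heteroskedasticity can never make the classical test of a contrast over-reject, at levels up to $0.083$, exactly when its statistic is a one-sample $t$-statistic on disjoint subsamples. At levels below $0.0416$, and with many residual degrees of freedom, no joint hypothesis has this property.

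Two questions about joint hypotheses remain open. The first is the classification for small $m$. The second is the case $r/m\to1$ at levels of at least $\Phi(-\sqrt3)$. A test case is
$$
H=\tfrac12\begin{pmatrix}I&U\\U'&I\end{pmatrix},\qquad M=I-H,
$$
with $U$ a Hadamard matrix scaled to be orthogonal. For this design the cubic term in (9) below vanishes. We do not know whether its $F$-test is conservative at 5%.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

For $s,t\ge0$, put $A=(1+s)^{-1}-1$ and $B=(1+t)^{-1}-1$. Then
$$
\mathbb E\exp\{-(s\,u'Hu+t\,u'Mu)/2\}=(1+s)^{-r/2}(1+t)^{-m/2}\det\{I-\varepsilon(AH+BM)D\}^{-1/2}.
$$
At $\varepsilon=0$, the last factor has derivative $\frac12(A\operatorname{tr}HD+B\operatorname{tr}MD)$. If both traces vanish, its second derivative is
$$
\tfrac12\left(A^2\|HDH\|^2+B^2\|MDM\|^2+2AB\|HDM\|^2\right).
$$

The Gaussian density is a smooth $L^1$-valued function of $\varepsilon$. The derivatives of the law of $(u'Hu,u'Mu)$ are therefore finite signed measures, determined by these transforms. Multiplication by $(1+s)^{-1}$ adds two degrees of freedom to the first chi-square variable, and similarly for $t$. Hence $A$ and $B$ act as the differences $\Delta_1$ and $\Delta_2$, of step two in $r$ and $m$, on
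$$
J(r,m)=\Pr\{\operatorname{Beta}(r/2,m/2)>b\},
$$
with $b=rf/(rf+m)$ held fixed.

Let $C=b^{r/2}(1-b)^{m/2}/\mathrm B(r/2,m/2)$. The incomplete beta recurrences give $\Delta_1J=2C/r$ and $\Delta_2J=-2C/m$. Since $(r+m)b=r+e$, raising $r$ by two multiplies $C$ by $(r+e)/r$, and raising $m$ by two multiplies it by $(m-e)/m$. Thus
$$
\Delta_1^2J=\frac{2C(e-2)}{r(r+2)},\qquad
\Delta_2^2J=\frac{2C(e+2)}{m(m+2)},\qquad
\Delta_1\Delta_2J=-\frac{2Ce}{rm}.
$$
Substitution proves (2) and (3). ∎

We also need the version with a known denominator. Let $\gamma_r$ be the $\chi_r^2$ density, and let $\psi_\infty(\varepsilon)=\Pr\{Z'(I+\varepsilon E)Z>x\}$ for $Z\sim N(0,I_r)$ and symmetric $E$. Using
$$
\Pr(\chi^2_{r+2}>x)-\Pr(\chi_r^2>x)=2\gamma_{r+2}(x), \tag{5}
$$
the same calculation gives
$$
\psi_\infty'(0)=\gamma_{r+2}(x)\operatorname{tr}E,\qquad
\psi_\infty''(0)=\gamma_{r+2}(x)\Big(\frac{x}{r+2}-1\Big)\|E\|^2\quad\text{if }\operatorname{tr}E=0. \tag{6}
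$$

### A.2 Proof of Proposition 1

Suppose the statistic is locally conservative. By (4), $\pi_i=H_{ii}/r=M_{ii}/m$ defines a probability vector. Discard indices with $\pi_i=0$. Write $H_{ij}=r\sqrt{\pi_i\pi_j}\,\theta_i'\theta_j$, where the $\theta_i$ are unit vectors in $\mathbb R^r$ with $\sum_i\pi_i\theta_i\theta_i'=I/r$.

The kernel $(\theta_i'\theta_j)^2-1/r$ is the Gram kernel of the traceless symmetric matrices $\theta_i\theta_i'-I/r$. As an operator on $L^2(\pi)$, it is positive semidefinite and annihilates constants. Its trace is $(r-1)/r$ and its rank is at most $(r-1)(r+2)/2$. It therefore has an eigenvalue of at least $2/\{r(r+2)\}$.

Let $d$ be a corresponding eigenfunction, with $\sum_i\pi_id_i=0$ and $\sum_i\pi_id_i^2=1$. For $D=\operatorname{diag}(d)$, we have $\operatorname{tr}HD=\operatorname{tr}MD=0$ and
$$
\|HDH\|^2=\sum_{i,j}d_id_jH_{ij}^2\ge\frac{2r}{r+2}.
$$
Also $\|HDH\|^2+\|HDM\|^2\le\operatorname{tr}HD^2=r$, so $\|HDM\|^2\le(r/2)\|HDH\|^2$. By (3),
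$$
\psi''(0)\ge C\|HDH\|^2\left\{\frac{e-2}{r(r+2)}-\frac em\right\}>0 .
$$
Since $\psi'(0)=0$, this is a contradiction. ∎

### A.3 Proof of Theorem 3

If the theorem fails, there is a sequence of admissible $F$ statistics with $m\to\infty$ and size tending to $\alpha$. After passing to a subsequence, either $r$ is constant or $r\to\infty$.

**Step 1: A constant number of restrictions.** Here $rf\to x$, the upper $\alpha$ quantile of $\chi_r^2$. The density $\gamma_{r+2}$ decreases on $[r+2,r+4]$, so (5) gives
$$
\Pr(\chi_{r+2}^2>r+4)\ge\Pr(\chi_r^2>r+2).
$$
The right side exceeds $0.13$ for $r=2,3$. Hence $x>r+2$ for every $r\ge2$.

Write $H_{ij}=g_i'g_j$ with $g_i\in\mathbb R^r$ and $\sum_ig_ig_i'=I$. We have
$$
\sum_i\left(|g_{i1}^2-g_{i2}^2|+|2g_{i1}g_{i2}|\right)\ge\sum_i(g_{i1}^2+g_{i2}^2)=2.
$$
So one of two fixed traceless symmetric matrices $A$ satisfies $\sum_i|g_i'Ag_i|\ge1$. Put $d_i=\operatorname{sign}(g_i'Ag_i)-\bar d$, with $\bar d$ chosen so that $D=\operatorname{diag}(d)$ has $\operatorname{tr}MD=0$. Then $|d_i|\le2$.

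The matrices $\sum_id_ig_ig_i'$ are bounded and have inner product at least one with $A$. Along a subsequence they converge to some $E\ne0$. Under $\Sigma=I+\varepsilon D$ with $|\varepsilon|<1/2$, the denominator $u'Mu/m$ has mean one and variance at most $8/m$. The rejection probability thus tends to $\psi_\infty(\varepsilon)$. By (6), this exceeds $\alpha$ for some small $\varepsilon$, a contradiction.

**Step 2: A bounded kernel.** From now on $r,m\to\infty$. Put
$$
z=\Phi^{-1}(1-\alpha)>1,\qquad \Lambda=\frac{rm}{r+m},\qquad
Q=\sqrt\Lambda\Big(\frac Hr-f\frac Mm\Big),\qquad c=-\operatorname{tr}Q .
$$
The test rejects when $u'Qu>0$. The central limit theorem gives $c=\sqrt\Lambda(f-1)\to\sqrt2z$. Moreover,
$$
\operatorname{tr}Q^2=\Lambda\Big(\frac1r+\frac{f^2}m\Big)\to1,\qquad
\operatorname{tr}Q^4=\Lambda^2\Big(\frac1{r^3}+\frac{f^4}{m^3}\Big)\to0. \tag{7}
$$

The rejection region is open, so by Fatou's lemma the size also bounds $\Pr(u'Qu>0)$ when some variances are zero. We may assume that the size is below $1/3$. Taking only one nonzero variance shows that $Q_{ii}\le0$.

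We claim that $Q_{ij}^2\le4Q_{ii}Q_{jj}$. Otherwise choose $\lambda_i>-Q_{ii}$ and $\lambda_j>-Q_{jj}$ with $Q_{ij}^2>4\lambda_i\lambda_j$. For independent standard normal $Z_1,Z_2$, set
$$
u_i=Z_1/\sqrt{\lambda_i},\qquad u_j=\operatorname{sign}(Q_{ij})Z_2/\sqrt{\lambda_j},
$$
and set the other errors to zero. The test rejects whenever $4Z_1Z_2>Z_1^2+Z_2^2$. This event has probability $1/3$, which proves the claim.

Rows with $Q_{ii}=0$ therefore vanish and may be discarded. Define
$$
\pi_i=-Q_{ii}/c,\qquad W(i,j)=Q_{ij}/\sqrt{\pi_i\pi_j}.
$$
Then $\pi$ is a probability vector, $W(i,i)=-c$ and $|W(i,j)|\le2c$.

**Step 3: A limiting array.** Draw $i_1,i_2,\dots$ independently from $\pi$, and set $W_{st}=W(i_s,i_t)$ for $s\ne t$. Let $Z_1,Z_2,\dots$ be further independent standard normal variables, and let $\mathbf e_i$ denote the coordinate vectors. Given the indices, $u=\sum_{s\le L}\pi_{i_s}^{-1/2}Z_s\mathbf e_{i_s}$ has diagonal covariance, and
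$$
u'Qu=\sum_{s\ne t\le L}W_{st}Z_sZ_t-c\sum_{s\le L}Z_s^2 .
$$

The arrays $(W_{st})$ are uniformly bounded, so a subsequence converges in distribution. We use the same notation for the limit. By Skorokhod's representation and Fatou's lemma, for every $L$,
$$
\Pr\Big(\sum_{s\ne t\le L}W_{st}Z_sZ_t>\sqrt2z\sum_{s\le L}Z_s^2\ \Big|\ W\Big)\le\alpha
\quad\text{almost surely}. \tag{8}
$$

The limit is symmetric and jointly exchangeable, and its subarrays on disjoint index sets are independent. The Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7) represents any such array as
$$
W_{st}=g(U_s,U_t,U_{\{s,t\}}),
$$
with independent uniform variables on $[0,1]$ and a measurable $g$ symmetric in its first two arguments.

Before taking limits, $\mathbb EW_{12}^2=\operatorname{tr}Q^2$ and $\mathbb EW_{12}W_{23}W_{34}W_{41}=\operatorname{tr}Q^4$. By (7), the limiting values are one and zero. The second expectation is the sum of the fourth powers of the eigenvalues of the kernel $\mathbb E(W_{12}\mid U_1,U_2)$, so that kernel vanishes. This is the four-cycle argument of Chung, Graham and Wilson (1989).

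Define
$$
S(x,y)=\mathbb E(W_{12}^2\mid U_1=x,U_2=y).
$$
This kernel is bounded, symmetric and nonnegative, and $\iint S=1$. Viewed as an operator on $L^2[0,1]$, it satisfies $\operatorname{tr}S^3\ge0$ and $\operatorname{tr}S^4>0$.

**Step 4: Selecting observations with a heavier tail.** Add independent uniform signs $\omega_1,\dots,\omega_L$. For small $\varepsilon>0$, change the measure by the density
$$
\prod_{s<t\le L}(1+\varepsilon\omega_s\omega_tW_{st}).
$$
Because $\mathbb E(W_{st}\mid U_s,U_t)=0$, this is a probability density and leaves the law of $(U_s,\omega_s,Z_s)_{s\le L}$ unchanged. The $Z_s$ remain independent of $W$. By absolute continuity, (8) still holds.

Under the new measure, given $(U_s,\omega_s,Z_s)_{s\le L}$, the variables $W_{st}$ with $s<t$ are independent. Their means are $\varepsilon\omega_s\omega_tS(U_s,U_t)$ and their variances are
$$
S(U_s,U_t)+\varepsilon\omega_s\omega_tS_3(U_s,U_t)-\varepsilon^2S(U_s,U_t)^2,
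$$
where $S_3$ is the original conditional third moment.

Split $L^{-1}\sum_{s\ne t}W_{st}Z_sZ_t$ into its conditional mean and a remainder. The conditional mean is
$$
\frac\varepsilon L\sum_{s\ne t}S(U_s,U_t)\,\omega_sZ_s\,\omega_tZ_t .
$$
Apart from the factor $\varepsilon$, its kernel is square integrable, degenerate, and has the same nonzero eigenvalues $\lambda_j$ as $S$. By the limit theorem for degenerate $U$-statistics (Serfling, 1980, Section 5.5.2), it converges in distribution to $\varepsilon Y$, where
$$
Y=\sum_{j\ge1}\lambda_j(\zeta_j^2-1)
$$
and $\zeta_0,\zeta_1,\dots$ are independent standard normal variables.

By the law of large numbers for $U$-statistics, the remainder has conditional variance tending to $2\rho^2$, where $\rho^2=1-\varepsilon^2\operatorname{tr}S^2$. Lyapunov's condition holds conditionally, since $W$ is bounded and $L^{-4}\sum_{s<t}Z_s^4Z_t^4\to0$. The remainder is therefore asymptotically $N(0,2\rho^2)$ and independent of the conditional mean. Since $L^{-1}\sum_sZ_s^2\to1$, (8) implies
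$$
p(\varepsilon):=\Pr(\rho\zeta_0+\varepsilon Y/\sqrt2>z)\le\alpha .
$$

The variable $Y$ has all moments. Its mean is zero, and its second, third and fourth cumulants are $2\operatorname{tr}S^2$, $8\operatorname{tr}S^3$ and $48\operatorname{tr}S^4$. Replacing $Y$ by a centered normal variable with the same variance would make $p(\varepsilon)$ exactly $\alpha$.

Expand $1-\Phi\{(z-\varepsilon Y/\sqrt2)/\rho\}$ to fourth order in $\varepsilon Y$, do the same for the normal variable, and subtract expectations. With $\phi=\Phi'$ and $\rho=1+O(\varepsilon^2)$, this gives
$$
p(\varepsilon)=\alpha+\phi(z)\left\{\frac{\sqrt2}3(z^2-1)\varepsilon^3\operatorname{tr}S^3+\frac12z(z^2-3)\varepsilon^4\operatorname{tr}S^4\right\}+O(\varepsilon^5). \tag{9}
$$
If $z>\sqrt3$, then $p(\varepsilon)>\alpha$ for small $\varepsilon>0$. This contradiction proves the assertion for $\alpha<\Phi(-\sqrt3)$. For the other levels we have $z>1$, so (9) forces $\operatorname{tr}S^3=0$.

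**Step 5: The structure when $\operatorname{tr}S^3=0$.** Return to the original law of the limiting array. Let $\xi$ be a bounded probability density on $[0,1]$, and change the measure by $\prod_{s\le L}\xi(U_s)$. The conditional central limit argument of Step 4 now gives
$$
L^{-1}\sum_{s\ne t}W_{st}Z_sZ_t\Rightarrow N(0,2\langle\xi,S\xi\rangle).
$$
By (8), $\langle\xi,S\xi\rangle\le1$, and equality holds at $\xi=1$. Perturbing $\xi=1$ in both directions by bounded mean-zero functions shows that $S1=1$ and that the kernel $K(x,y)=1-S(x,y)$ is positive semidefinite.

Since $K(x,y)\le1$, summing over the dyadic intervals $I$ of length $2^{-j}$ gives
$$
\sum_I2^j\iint_{I\times I}K\le1 .
$$
These sums increase to $\operatorname{tr}K$, so $\operatorname{tr}K\le1$. On the other hand, $K1=0$ gives $\operatorname{tr}K^3=1-\operatorname{tr}S^3=1$. Thus $K$ has a single nonzero eigenvalue, equal to one, and
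$$
S(x,y)=1-\varphi(x)\varphi(y),\qquad \int\varphi=0,\qquad\int\varphi^2=1. \tag{10}
$$
Nonnegativity of $S$ implies $|\varphi|\le1$ almost everywhere.

**Step 6: This structure requires $r/m\to1$.** For diagonal $D$ with $|d_i|\le1$, we have $\|HDM\|^2\le\min(r,m)$. Therefore
$$
\sum_{i,j}\pi_i\pi_jd_id_jW(i,j)^2=\operatorname{tr}(DQDQ)
\ge-\frac{2f\Lambda}{rm}\|HDM\|^2\ge-\frac{2f\min(r,m)}{r+m}. \tag{11}
$$
Because $f\to1$ and $|r/m-1|\ge\delta>0$, the right side is eventually at least $-\kappa$ for some $\kappa<1$.

For $s=1,2$, let $d_s^{(L)}$ be the truncation to $[-1,1]$ of
$$
L^{-1}\sum_{t=4}^{L+3}W_{3t}^2W_{st}^2-1 .
$$
In the sampled arrays of Step 3, given $i_3,i_4,\dots$, these are the values of one function at $i_1$ and $i_2$. By (11),
$$
\mathbb E\big(d_1^{(L)}d_2^{(L)}W_{12}^2\big)\ge-\kappa .
$$
The integrand is a bounded continuous function of finitely many entries, so this inequality passes to the limiting array.

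In that array, (10) and the conditional law of large numbers give $d_s^{(L)}\to\varphi(U_3)\varphi(U_s)$ almost surely. By bounded convergence, the expectation tends to
$$
\mathbb E\varphi(U_3)^2\,\langle\varphi,S\varphi\rangle=-1<-\kappa .
$$
This contradiction completes the proof. ∎

## References

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics* 236. arXiv:2003.07320.

Bakirov, N. K. and Székely, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

Box, G. E. P. (1954). Some theorems on quadratic forms applied in the study of analysis of variance problems, I. *Annals of Mathematical Statistics* 25, 290–302.

Buja, A., et al. (2019). Models as approximations I: Consequences illustrated with linear regression. *Statistical Science* 34, 523–544.

Chung, F. R. K., Graham, R. L. and Wilson, R. M. (1989). Quasi-random graphs. *Combinatorica* 9, 345–362.

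Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 571–575.

Hájek, J. (1957). Inequalities for the generalized Student's distribution and their applications (in Czech). *Časopis pro pěstování matematiky* 82, 182–194.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hounyo, U. (2026). When does heteroskedasticity matter? A contrast-specific theory of robust inference. arXiv:2607.03331.

Ibragimov, R. and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

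Pötscher, B. M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. *Econometric Theory* 41. arXiv:2104.12597.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Annals of Mathematical Statistics* 14, 35–44.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression $F$-test doubly robust? arXiv:2609.39905.
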